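# REGULARITY UP TO A POTENTIAL: COMPOSITE MULTIFUNCTIONS AND AN EXACT RADIUS OF SEMIREGULARITY IN $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known chain rule for $H(x,p)=T(T_1(x),T_2(x,p))$ assumes metric regularity but, without local composition stability, yields only semiregularity of $H$. We introduce an intermediate property, the existence of a *potential*. For closed mappings on complete metric spaces, it passes from the components to the composite under the usual smallness condition on the moduli, with no composition stability. For a closed mapping between finite-dimensional spaces, we prove a converse: the best constant of a global potential is the reciprocal of the radius of semiregularity of the superposition operator on $L^1(0,\infty)$ under Lipschitz set-valued perturbations. For polyhedral mappings we give a finite test for the existence of a potential. In particular, a piecewise affine self-map of $\mathbb R^k$ with finite fibres remains semiregular, at a point of nonzero index, under all closed-valued Lipschitz-like perturbations of small modulus.

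**Key words:** *generalized equation, metric regularity, semiregularity, composite multifunction, radius theorem, polyhedral mapping*

**Mathematics Subject Classification:** *49J53, 47H04, 90C31*

## 1 Introduction

Stability of a generalized equation $y\in F(x)$ is usually established by building $F$ from simpler mappings. A model that covers both sums and chains is

$$H_p(x)=T(T_1(x),T_2(x,p)).\tag{1.1}$$

Suppose that $T_1$ is metrically regular with modulus $m$ and $T_2$ is Lipschitz-like with modulus $l$. Suppose also that $T$ is metrically regular in its first variable with modulus $\lambda$ and Lipschitz-like in its second with modulus $\gamma$, where $\lambda m\gamma l<1$. Durea, Strugariu [9] and Durea, Huynh, Nguyen, Strugariu [8] obtained metric regularity of the composite under the further assumption of local composition stability. This assumption cannot be omitted even for sums (Ngai, Tron, Théra [12]). Without it, semiregularity was proved for sums by Cibulka, Fabian, Kruger [5] and for (1.1) by Tron and Han [16, Theorem 3.6].

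The theorem of Tron and Han assumes regularity and returns semiregularity, a property that a further small perturbation can destroy. This suggests a question. *Is there a property that can serve as both hypothesis and conclusion, without composition stability, and how weak can it be?*

Recent work relaxes metric regularity to approximate versions (Cibulka [4]) or directional ones (Durea, Tron, Théra [10]), still requiring an estimate at all nearby points. Roubal [14, Theorem 4.1] needs only semiregularity and acyclic localized fibres, but his perturbations are single-valued. Radius theorems are known for regularity [7] and subregularity [6]. We know of no published counterpart for semiregularity.

Our answer is the existence of a potential (Definition 2.2). The main results are as follows.

- Potentials obey the chain rule for closed mappings on complete spaces, with every constant larger than $m\lambda/(1-m\lambda l\gamma)$ (Theorem 3.2). This weakens the regularity hypotheses of [5, 16] and strengthens their conclusion on the composite.
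- For a closed mapping in finite dimensions, the best constant of a global potential determines exactly how large a Lipschitz set-valued perturbation its superposition operator on $L^1(0,\infty)$ can withstand (Theorem 4.3). Thus a global potential is the weakest sufficient condition that passes to this operator.
- A polyhedral mapping into a $k$-dimensional space has a potential at a point exactly when the point survives $k$ rounds of deleting the points of non-openness (Theorem 4.8). Such a mapping need not contain any metrically regular submapping (Example 4.10).

The idea of paying for occasional long moves out of a potential comes from the analysis of online algorithms [1, 15]. Condition (P3) below has the form of the work function recursion for task systems [2]. The use of Ekeland's principle on $X\times Y_1\times Y_2$ follows [8, 12, 16], and the deletion procedure is Brown's derived mapping [3] applied to $F^{-1}$.

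Section 2 contains the definitions, Section 3 the chain rule, and Section 4 the two characterizations.

## 2 Preliminaries

Spaces are metric unless stated otherwise. We write $B(x,r)$ for the open ball and put $t^+=\max\{t,0\}$ and $\inf\emptyset=+\infty$. The *fibres* of $F:X\rightrightarrows Y$ are the sets $F^{-1}(y)$.

**Definition 2.1.** Let $(\bar x,\bar y)\in\operatorname{gph}F$ and $\tau>0$. At this point and with modulus $\tau$, the mapping $F$ is

- *metrically regular* if $d(x,F^{-1}(y))\le\tau d(y,F(x))$ for $(x,y)$ near $(\bar x,\bar y)$;
- *semiregular* if $d(\bar x,F^{-1}(y))\le\tau d(y,\bar y)$ for $y$ near $\bar y$;
- *Lipschitz-like* if $d(y,F(x'))\le\tau d(x,x')$ for $x,x'$ near $\bar x$ and $y\in F(x)$ near $\bar y$.

If the last inequality holds for all $x,x'$ and all $y\in F(x)$, then $F$ is *$\tau$-Lipschitz*.

**Definition 2.2.** A function $\Psi:X\times Y\to[0,\infty)$ is a *$\tau$-potential* of $F$ at $(\bar x,\bar y)\in\operatorname{gph}F$ if

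(P1) $\Psi(\bar x,\bar y)=0$;

(P2) $|\Psi(x,y)-\Psi(x',y')|\le d(x,x')+\tau d(y,y')$ for all $x,x',y,y'$;

(P3) for all $(x,y)$ near $(\bar x,\bar y)$,
$$\inf_{u\in F^{-1}(y)}\{d(x,u)+\Psi(u,y)\}\le\Psi(x,y).$$

It is *global* if (P3) holds on all of $X\times Y$. A *potential* is a $\tau$-potential for some $\tau>0$.

By (P1) and (P2), $\Psi(x,y)\le d(x,\bar x)+\tau d(y,\bar y)$. So only points $u$ near $\bar x$ matter in (P3), and having a $\tau$-potential depends only on the graph near $(\bar x,\bar y)$.

Suppose that $\Psi$ is global and the infima in (P3) are attained. Start at $(x_0,y_0)=(\bar x,\bar y)$, and let $y_1,y_2,\dots$ be given one at a time. Then (P2) and (P3) allow us to choose $x_k\in F^{-1}(y_k)$ successively so that

$$\sum_{i=1}^k d(x_{i-1},x_i)+\Psi(x_k,y_k)\le\tau\sum_{i=1}^k d(y_{i-1},y_i).\tag{2.1}$$

Metric regularity bounds each step, whereas a potential bounds the total length.

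**Proposition 2.3.** (i) *If $F$ has a $\tau$-potential at $(\bar x,\bar y)$, then it is semiregular there with modulus $\tau$. If the potential is global, then $F$ is onto.*

(ii) *If $F^{-1}$ is Lipschitz-like at $(\bar y,\bar x)$ with modulus $\tau$, in particular if $F$ is metrically regular with this modulus, then $F$ has a $\tau$-potential at $(\bar x,\bar y)$. It can be taken global if $F^{-1}$ is $\tau$-Lipschitz.*

*Proof.* For (i), note that $d(\bar x,F^{-1}(y))\le\Psi(\bar x,y)\le\tau d(y,\bar y)$. For (ii), put
$$\Psi(x,y)=\inf\{d(x,u)+\tau d(y,v):(u,v)\in\operatorname{gph}F\}.$$
This function satisfies (P1) and (P2) and vanishes on the graph. If $(x,y)$ is near $(\bar x,\bar y)$, so are the pairs $(u,v)$ that nearly attain the infimum. For these pairs, $d(x,F^{-1}(y))\le d(x,u)+\tau d(y,v)$, which gives (P3). In the global case this inequality holds for all pairs. □

We use Ekeland's principle [11] in the following form. If $(W,\varrho)$ is complete, $f:W\to[0,\infty)$ is continuous and $w^0\in W$, then some $w^*$ satisfies
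$$f(w^*)+\varrho(w^0,w^*)\le f(w^0),\qquad f(w^*)<f(w)+\varrho(w,w^*)\quad\text{for all }w\ne w^*.$$

## 3 Potentials of Parametrized Composition Set-Valued Mappings

Let $T_1:X\rightrightarrows Y_1$, $T_2:X\times P\rightrightarrows Y_2$ and $T:Y_1\times Y_2\rightrightarrows Z$. Fix $\bar y_1\in T_1(\bar x)$, $\bar y_2\in T_2(\bar x,\bar p)$ and $\bar z\in T(\bar y_1,\bar y_2)$. Define
$$\mathbb S_H(z,p)=\{x:z\in H_p(x)\},\qquad \widehat T(y_1)=\{(y_2,z):z\in T(y_1,y_2)\}.$$

**Lemma 3.1.** *Suppose that the inequality in (P3) holds at $(x,y)$ and that $F^{-1}(y)$ is closed. If, for some $q\in[0,1)$, one has $\Psi(x,y)\le\Psi(u,y)+q\,d(x,u)$ for all $u\in X$, then $y\in F(x)$.*

*Proof.* Choose $u_k\in F^{-1}(y)$ with $d(x,u_k)+\Psi(u_k,y)\le\Psi(x,y)+1/k$. Then $(1-q)d(x,u_k)\le1/k$, so $u_k\to x$. □

**Theorem 3.2.** *Let $X,Y_1,Y_2$ be complete. Let $T_1$ and $\widehat T$ have closed fibres, and let $T_2$ have closed values. Suppose that, for positive constants $m,l,\theta,\lambda,\gamma$,*

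(i) *$T_1$ has an $m$-potential at $(\bar x,\bar y_1)$;*

(ii) *$T_2^{-1}$ has a $1$-potential at $(\bar y_2,(\bar x,\bar p))$ for the metric $l\,d(x,x')+\theta d(p,p')$ on $X\times P$;*

(iii) *$\widehat T$ has a $\lambda$-potential at $(\bar y_1,(\bar y_2,\bar z))$ for the metric $\gamma d(y_2,y_2')+d(z,z')$ on $Y_2\times Z$;*

(iv) *$\lambda m\gamma l<1$.*

*Then, for every $\tau>\dfrac{m\lambda}{1-m\lambda l\gamma}$, the mapping $\mathbb S_H^{-1}$ has a $\tau$-potential at $(\bar x,(\bar z,\bar p))$ for the metric $d(z,z')+\gamma\theta d(p,p')$ on $Z\times P$. In particular, $H_{\bar p}$ has a $\tau$-potential at $(\bar x,\bar z)$, and*
$$d(\bar x,\mathbb S_H(z,p))\le\tau\big(d(z,\bar z)+\gamma\theta d(p,\bar p)\big)\quad\text{for }(z,p)\text{ near }(\bar z,\bar p).$$
*If the three given potentials are global, so are the resulting ones.*

*Proof.* Denote the potentials in (i)–(iii) by $\Psi_1,\Psi_2,\Psi_3$, and put $c_2=\tau\gamma$. The assumption on $\tau$ says that $m\lambda(1+c_2l)<\tau$. Hence we can choose $c_1>1+c_2l$ and $c_3$ with $c_1m<c_3<\tau/\lambda$. For a small $\varepsilon>0$, the numbers

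$$q_1=\frac{c_2l+1}{c_1},\qquad q_2=\frac{c_3\lambda\gamma+2\varepsilon}{c_2},\qquad q_3=\frac{c_1m+2\varepsilon}{c_3}$$

are all less than $1$. For $w=(u,y_1,y_2)$ and $\xi=(z,p)$, set

$$\Theta(w,\xi)=c_1\Psi_1(u,y_1)+c_2\Psi_2(y_2,(u,p))+c_3\Psi_3(y_1,(y_2,z))+\varepsilon d(y_1,\bar y_1)+\varepsilon d(y_2,\bar y_2),$$

$$\Psi(x,\xi)=\inf_w\{d(x,u)+\Theta(w,\xi)\}.$$

The function $\Theta$ vanishes at the reference point and is $\tau$-Lipschitz in $\xi$. So $\Psi$ satisfies (P1) and (P2).

To prove (P3), write $\bar\xi=(\bar z,\bar p)$ and let $d(x,\bar x)+\tau d(\xi,\bar\xi)<r$. Take $\beta$ with $\Psi(x,\xi)<\beta<r$, and choose $w^0$ with $d(x,u^0)+\Theta(w^0,\xi)<\beta$. Apply Ekeland's principle to $\Theta(\cdot,\xi)$ with the metric
$$\varrho(w,w')=d(u,u')+\varepsilon d(y_1,y_1')+\varepsilon d(y_2,y_2').$$
We obtain $w^*=(u^*,y_1^*,y_2^*)$ such that

$$d(x,u^*)+\Theta(w^*,\xi)<\beta,\tag{3.1}$$
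$$\Theta(w^*,\xi)\le\Theta(w,\xi)+\varrho(w,w^*)\quad\text{for all }w.\tag{3.2}$$

By (3.1), $d(u^*,\bar x)<2r$ and $d(y_i^*,\bar y_i)<r/\varepsilon$. Thus, if $r$ is small enough, each $\Psi_i$ satisfies (P3) at the point where it is evaluated in $\Theta(w^*,\xi)$. In the global case this holds for every $r$.

Varying only $u$ in (3.2) gives
$$\Psi_1(u^*,y_1^*)\le\Psi_1(u,y_1^*)+q_1d(u,u^*),$$
so $y_1^*\in T_1(u^*)$ by Lemma 3.1. Varying only $y_2$ gives the corresponding inequality for $\Psi_2$ with $q_2$, so $y_2^*\in T_2(u^*,p)$. Varying only $y_1$ gives it for $\Psi_3$ with $q_3$, so $z\in T(y_1^*,y_2^*)$.

Therefore $u^*\in\mathbb S_H(\xi)$. Since $\Psi(u^*,\xi)\le\Theta(w^*,\xi)$, inequality (3.1) yields $d(x,u^*)+\Psi(u^*,\xi)<\beta$. Letting $\beta\downarrow\Psi(x,\xi)$ proves (P3). The remaining assertions follow by fixing $p=\bar p$ and from Proposition 2.3(i). □

The choice $T(y_1,y_2)=y_1+y_2$, together with Proposition 2.3(ii), gives the case of a sum.

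**Corollary 3.3.** *Let $X$ be complete and $Y$ be a Banach space. Let $F:X\rightrightarrows Y$ have closed fibres and a $\tau$-potential at $(\bar x,\bar y)$. Let $G$ be closed-valued and Lipschitz-like at $(\bar x,0)\in\operatorname{gph}G$ with modulus $\ell<1/\tau$. Then $F+G$ has a $\kappa$-potential at $(\bar x,\bar y)$ for every $\kappa>\tau/(1-\tau\ell)$. This potential can be taken global if that of $F$ is global and $G$ is $\ell$-Lipschitz.*

**Remark 3.4.** (i) The regularity hypotheses of [16] imply (i)–(iii) by Proposition 2.3(ii). For instance, if $z\in T(y_1,y_2)$ and all points are near the reference ones, those hypotheses give
$$d(y_1,\widehat T^{-1}(y_2',z'))\le\lambda d(z',T(y_1,y_2'))\le\lambda\big(d(z,z')+\gamma d(y_2,y_2')\big).$$
For the statement about $H_{\bar p}$ one takes $P=\{\bar p\}$.

(ii) The last two terms of $\Theta$ replace composition stability, since they keep $y_1^*,y_2^*$ near $\bar y_1,\bar y_2$. They are admissible because a potential need not vanish on the graph.

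## 4 Characterizations of Mappings with a Potential

In this section $X,Y$ are finite-dimensional normed spaces, and $F:X\rightrightarrows Y$ has a closed graph $A$.

### 4.1 The radius of semiregularity of the superposition operator

Assume that $(0,0)\in A$, and let $\mu$ be Lebesgue measure on $(0,\infty)$. The superposition operator $\mathbf F:L^1((0,\infty);X)\rightrightarrows L^1((0,\infty);Y)$ is
$$\mathbf F(\mathbf x)=\{\mathbf y:\mathbf y(t)\in F(\mathbf x(t))\text{ a.e.}\}.$$

An *$\ell$-perturbation* is an $\ell$-Lipschitz closed-valued mapping $G$ between these spaces with $0\in G(0)$. Define

$$\operatorname{rad}\mathbf F=\inf\{\ell>0:\mathbf F+G\text{ is not semiregular at }(0,0)\text{ for some }\ell\text{-perturbation }G\},$$
$$\operatorname{pot}F=\inf\{\tau>0:F\text{ has a global }\tau\text{-potential at }(0,0)\}.$$

We first show that the absence of a potential is witnessed by finitely many functions. Given $\tau$, equip $X\times Y$ with the norm $|(x,y)|=\|x\|+2\tau\|y\|$, and let $\delta$ be the distance to $A$ in this norm.

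**Lemma 4.1.** *Suppose that $F$ has no global $\tau$-potential at $(0,0)$. Then there are $n\ge1$, $\eta>0$, $v_0\in Y$ and $1$-Lipschitz functions $\varphi_1,\dots,\varphi_n:X\times Y\to[0,n]$ such that:*

(a) *$\varphi_1\le\delta$;*

(b) *if $1\le j<n$, $\delta(x,y)\le\eta$ and $\varphi_{j+1}(x,y)>0$, then some $v\in Y$ satisfies*
$$\varphi_j(x,v)>\varphi_{j+1}(x,y)+\tau\|v-y\|+\eta/2;$$

(c) *if $|(x,y)|\le\eta$, then $\varphi_n(x,v_0)>\tau\|v_0-y\|+\eta/2$.*

*Proof.* For a bounded $1$-Lipschitz function $\psi\ge0$, put
$$\psi^\sharp(x,y)=\sup_{v\in Y}\{\psi(x,v)-\tau\|v-y\|\}.$$
Then $\psi^\sharp\ge\psi$, and $\psi^\sharp$ satisfies (P2). For $M>0$, define
$$\psi_0^M=0,\qquad \psi_{j+1}^M(a)=\min\Big\{M,\ \min_{b\in A}\big(|a-b|+(\psi_j^M)^\sharp(b)\big)\Big\}.$$
These functions are $1$-Lipschitz and, by induction, nondecreasing in $j$ and in $M$. Put $\Psi_j=(\psi_j^j)^\sharp$ for $j\ge1$.

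• We claim that $\Psi_n(0,0)>0$ for some $n$. Otherwise $\Psi_j$ increases to a finite function $\Psi$ satisfying (P1) and (P2). Fix $a=(x,y)$. For $j>\Psi(a)$ we have $\psi_{j+1}^j(a)\le\Psi(a)<j$, so some $b_j\in A$ satisfies $|a-b_j|+\Psi_j(b_j)\le\Psi(a)$.

The $\Psi_j$ are equi-Lipschitz, so a cluster point $b=(u,v)\in A$ of the bounded sequence $(b_j)$ satisfies $|a-b|+\Psi(b)\le\Psi(a)$. By (P2),

$$\|x-u\|+\tau\|y-v\|+\Psi(u,y)\le\Psi(x,y).\tag{4.1}$$

Let $u^*$ minimize $\Psi(\cdot,y)$ on the nonempty compact set $\{u:\|x-u\|+\Psi(u,y)\le\Psi(x,y)\}$. Apply (4.1) with $(u^*,y)$ in place of $(x,y)$. The resulting $u$ lies in the same compact set, so minimality forces $u=u^*$ and $v=y$. Thus $u^*\in F^{-1}(y)$, and (P3) holds at $(x,y)$. This makes $\Psi$ a global $\tau$-potential, a contradiction.

• Fix such an $n$ and write $\psi_j=\psi_j^n$. Choose $v_0$ and $\eta>0$ with
$$\psi_n(0,v_0)-\tau\|v_0\|=(3n+3)\eta,$$
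and put $\varphi_j=(\psi_j-3j\eta)^+$. Property (a) follows from $\psi_1\le\delta$.

For (b), taking $b\in A$ nearest to $a$ shows that $\psi_{j+1}(a)\le\psi_j^\sharp(a)+2\delta(a)$. Under the assumptions of (b), therefore,
$$\varphi_{j+1}(x,y)\le\psi_j^\sharp(x,y)-3j\eta-\eta.$$
Any $v$ with $\psi_j(x,v)-\tau\|v-y\|>\psi_j^\sharp(x,y)-\eta/2$ is then as required.

Finally, if $|(x,y)|\le\eta$, then
$$\varphi_n(x,v_0)\ge\tau\|v_0\|+3\eta-\|x\|\ge\tau\|v_0-y\|+2\eta,$$
which gives (c). □

The next step turns these functions into a Lipschitz mapping that avoids the graph of $\mathbf F$. The jumps from $y$ to $v$ may be long, but we make them on sets of small measure. An auxiliary label $\mathbf j(t)$ records which function is in use at $t$.

**Proposition 4.2.** *Suppose that $F$ has no global $\tau$-potential at $(0,0)$. Let $\ell>1/\tau$ and $\sigma>0$, and let $\Omega\subset(0,\infty)$ have infinite measure. Then there is an $\ell$-Lipschitz closed-valued mapping $\Gamma:L^1(\Omega;X)\rightrightarrows L^1(\Omega;Y)$ such that $d(0,\Gamma(0))<\sigma$ and*
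$$\int_\Omega\delta(\mathbf x,\mathbf y)\,d\mu>0\quad\text{whenever }\mathbf y\in\Gamma(\mathbf x).$$

*Proof.* Take the objects of Lemma 4.1. Choose $\varepsilon\in(0,1/2)$ with $1+\varepsilon\le(1-2\varepsilon)\tau\ell$. Put $q=2+n/(\varepsilon\eta)$, and choose $K>0$ with $Kq^n<(1-2\varepsilon)\tau\sigma$.

Let $J$ be the set of integrable functions $\mathbf j:\Omega\to\{0,\dots,n\}$, modulo null sets. The space $L^1(\Omega;Y)\times J$ is complete for the metric
$$\varrho\big((\mathbf y,\mathbf j),(\mathbf y',\mathbf j')\big)=(1-2\varepsilon)\tau\|\mathbf y-\mathbf y'\|_1+\tfrac\eta2\,\mu\{\mathbf j\ne\mathbf j'\}.$$
For $1\le i\le n$, define the following functions of $(\mathbf x,\mathbf y,\mathbf j)$:

$$D=\int_\Omega\delta(\mathbf x,\mathbf y)\,d\mu,\qquad W_i=\sum_{h=1}^i\int_{\{\mathbf j=h\}}\varphi_h(\mathbf x,\mathbf y)\,d\mu,$$
$$L_i=W_i+\varepsilon D-Kq^i,\qquad L=\min_{1\le i\le n}L_i.$$

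They are finite and Lipschitz, because $\delta(0,0)=0$ and $0\le\varphi_h\le n$. Moreover, $L$ is $(1+\varepsilon)$-Lipschitz in $\mathbf x$, and $D$ is $2\tau$-Lipschitz in $\mathbf y$.

We claim that, if $L(\mathbf x,\mathbf y,\mathbf j)<0$, then there are pairs $(\mathbf y',\mathbf j')\ne(\mathbf y,\mathbf j)$ arbitrarily close to $(\mathbf y,\mathbf j)$ with

$$L(\mathbf x,\mathbf y',\mathbf j')\ge L(\mathbf x,\mathbf y,\mathbf j)+\varrho\big((\mathbf y,\mathbf j),(\mathbf y',\mathbf j')\big).\tag{4.2}$$

Let $i$ be the least index with $L_i=L$ at $(\mathbf x,\mathbf y,\mathbf j)$. We choose a vector $v$ and a set $S_0$ of positive measure as follows.

• Case 1: $i=n$. Take $v=v_0$ and $S_0=\{\mathbf j=0,\ |(\mathbf x,\mathbf y)|\le\eta\}$. This set has infinite measure, since $\mathbf x,\mathbf y,\mathbf j$ are integrable. The inequality of Lemma 4.1(c) holds on $S_0$.

• Case 2: $i<n$. From $L_i<0$ we get $\varepsilon D<Kq^i$. Together with $L_{i+1}\ge L_i$, this gives
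$$\int_{\{\mathbf j=i+1\}}\varphi_{i+1}(\mathbf x,\mathbf y)\,d\mu\ge(q-1)Kq^i>\frac{nD}{\eta}.$$
The part of this integral over $\{\delta(\mathbf x,\mathbf y)>\eta\}$ is at most $nD/\eta$. Hence the set
$$\{\mathbf j=i+1,\ \ \delta(\mathbf x,\mathbf y)\le\eta,\ \ \varphi_{i+1}(\mathbf x,\mathbf y)>0\}$$
has positive measure. Lemma 4.1(b), with $j=i$, applies at each of its points. Since that inequality is strict, $v$ can be taken from a fixed countable dense subset of $Y$. So a single $v$ works on a subset $S_0$ of positive measure.

In both cases, take $S\subset S_0$ of small positive measure. Let $(\mathbf y',\mathbf j')$ equal $(v,i)$ on $S$ and $(\mathbf y,\mathbf j)$ elsewhere. Its distance $\varrho$ from $(\mathbf y,\mathbf j)$ is positive and tends to $0$ with $\mu(S)$.

Let $h\ge i$. On $S$, the integrand of $W_h$ becomes $\varphi_i(\mathbf x,v)$. Before the change it was $0$ in Case 1 and at most $\varphi_{i+1}(\mathbf x,\mathbf y)$ in Case 2. Thus $W_h$ increases by at least $\tau\|\mathbf y'-\mathbf y\|_1+\eta\mu(S)/2$, while $\varepsilon D$ decreases by at most $2\varepsilon\tau\|\mathbf y'-\mathbf y\|_1$. So $L_h$ increases by at least $\varrho$.

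For $h<i$ we had $L_h>L$. By continuity, the new value of $L_h$ exceeds $L(\mathbf x,\mathbf y,\mathbf j)+\varrho$ when $\mu(S)$ is small. This proves (4.2).

Now define
$$\Gamma(\mathbf x)=\operatorname{cl}\{\mathbf y:L(\mathbf x,\mathbf y,\mathbf j)\ge0\text{ for some }\mathbf j\in J\}.$$
Apply Ekeland's principle to $(-L(\mathbf x,\cdot,\cdot))^+$, starting from any pair $(\mathbf y,\mathbf j)$. By the claim, $L$ cannot be negative at the resulting point. Consequently,

$$(1-2\varepsilon)\tau\,d(\mathbf y,\Gamma(\mathbf x))\le(-L(\mathbf x,\mathbf y,\mathbf j))^+\quad\text{for all }\mathbf x,\mathbf y,\mathbf j.\tag{4.3}$$

If $L(\mathbf x,\mathbf y,\mathbf j)\ge0$, then $-L(\mathbf x',\mathbf y,\mathbf j)\le(1+\varepsilon)\|\mathbf x-\mathbf x'\|_1$, and (4.3) gives $d(\mathbf y,\Gamma(\mathbf x'))\le\ell\|\mathbf x-\mathbf x'\|_1$. This estimate passes to the closure, so $\Gamma$ is $\ell$-Lipschitz.

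Since $L(0,0,0)=-Kq^n$, inequality (4.3) also gives $d(0,\Gamma(0))<\sigma$. Finally, $W_1\le D$ by Lemma 4.1(a), so $L\ge0$ implies $D\ge Kq/(1+\varepsilon)$. By continuity, this bound holds for every $\mathbf y\in\Gamma(\mathbf x)$. □

**Theorem 4.3.** *Let $X,Y$ be finite-dimensional, and let $F$ have a closed graph containing $(0,0)$. Then, with $1/0=\infty$ and $1/\infty=0$,*
$$\operatorname{rad}\mathbf F=\frac1{\operatorname{pot}F}.$$
*More precisely, for $\ell>0$:*

(a) *if $\ell\operatorname{pot}F<1$, then $\mathbf F+G$ has a global potential at $(0,0)$ for every $\ell$-perturbation $G$;*

(b) *if $\ell\operatorname{pot}F>1$, then for some $\ell$-perturbation $G$ the range of $\mathbf F+G$ is not a neighborhood of $0$.*

*Proof.* • For (a), let $\Psi$ be a global $\tau$-potential with $\tau\ell<1$. The function $\boldsymbol\Psi(\mathbf x,\mathbf y)=\int\Psi(\mathbf x,\mathbf y)\,d\mu$ is finite and satisfies (P1) and (P2). The mapping
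$$(x,y)\mapsto\{u\in F^{-1}(y):\|x-u\|+\Psi(u,y)\le\Psi(x,y)\}$$
has a closed graph. Its values are nonempty, because the infimum in (P3) is attained in finite dimensions. A closed-graph mapping with nonempty values between finite-dimensional spaces has a Borel selection [13, Chapter 14].

Composing this selection with $(\mathbf x,\mathbf y)$ gives a measurable $\mathbf u$ with $\|\mathbf x-\mathbf u\|_1+\boldsymbol\Psi(\mathbf u,\mathbf y)\le\boldsymbol\Psi(\mathbf x,\mathbf y)$ and $\mathbf u\in\mathbf F^{-1}(\mathbf y)$. So $\boldsymbol\Psi$ is a global $\tau$-potential of $\mathbf F$. The graph of $\mathbf F$ is closed, since $L^1$-convergent sequences have a.e. convergent subsequences. Corollary 3.3 now applies.

• For (b), choose $\tau$ with $1/\ell<\tau<\operatorname{pot}F$. Partition $(0,\infty)$ into sets $\Omega_s$, $s\ge1$, of infinite measure. Proposition 4.2 provides mappings $\Gamma_s$ on $L^1(\Omega_s;X)$ and points $\mathbf z_s\in\Gamma_s(0)$ with $\|\mathbf z_s\|_1<1/s$. Put
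$$G(\mathbf x)=\{\mathbf g\in L^1((0,\infty);Y):\ \mathbf z_s-\mathbf g|_{\Omega_s}\in\Gamma_s(\mathbf x|_{\Omega_s})\text{ for all }s\}.$$
Then $G$ has closed values and $0\in G(0)$. Given $\mathbf g\in G(\mathbf x)$, $\mathbf x'$ and $\sigma>0$, we obtain a point of $G(\mathbf x')$ by changing $\mathbf g$ on each $\Omega_s$ by at most $\ell\|(\mathbf x-\mathbf x')|_{\Omega_s}\|_1+2^{-s}\sigma$ in norm. Hence $G$ is $\ell$-Lipschitz.

Extend $\mathbf z_s$ by zero. Suppose that $\mathbf z_s=\mathbf y+\mathbf g$ with $\mathbf y\in\mathbf F(\mathbf x)$ and $\mathbf g\in G(\mathbf x)$. Then $\mathbf y|_{\Omega_s}\in\Gamma_s(\mathbf x|_{\Omega_s})$ and $\delta(\mathbf x,\mathbf y)=0$ a.e., contrary to Proposition 4.2. So no $\mathbf z_s$ lies in the range of $\mathbf F+G$, although $\mathbf z_s\to0$.

The formula follows from (a), (b) and Proposition 2.3(i). □

**Remark 4.4.** (i) Consider any property that passes from $F$ to $\mathbf F$ and guarantees semiregularity after all sufficiently small Lipschitz closed-valued perturbations. Global metric regularity is one example, and having a global potential is another. By Theorem 4.3, every such property implies the existence of a global potential for closed mappings in finite dimensions. We do not claim that a potential is necessary for the stability of $F$ alone.

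(ii) There is a local form. Let $F_r$ have the graph $A\cup\{(x,y):\|x\|+\|y\|\ge r\}$. Condition (P3) holds trivially at points of the graph. Hence $F$ has a $\tau$-potential at $(0,0)$ exactly when some $F_r$ has a global one. The infimum of these $\tau$ is therefore $1/\sup_{r>0}\operatorname{rad}\mathbf F_r$.

**Example 4.5.** Let $N(x)=x-2\operatorname{med}(-1,x,1)$ on $\mathbb R$, where $\operatorname{med}$ denotes the median. The inverse branches are $y-2$ for $y\le1$, $-y$ for $|y|\le1$, and $y+2$ for $y\ge-1$. This mapping is not globally regular, and the best constant in the global estimate $d(0,N^{-1}(y))\le\tau|y|$ is $3$. We show that $\operatorname{rad}\mathbf N=1/5$.

Put $\omega(u)=4\min\{|u|,(2-|u|)^+\}$ and
$$\Psi(x,y)=\min_{u\in N^{-1}(y)}\{|x-u|+\omega(u)\}.$$
Conditions (P1) and (P3) hold, and the term for each branch is $5$-Lipschitz in $y$. The two branches that end at $y=1$ do so at $u=-1$, where $|x+1|+\omega(-1)\ge|x-3|+\omega(3)$. So $\Psi$ is continuous across $y=1$, and by symmetry across $y=-1$. Hence $\Psi$ is a global $5$-potential.

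Suppose there were a global $\tau$-potential with $\tau<5$, and apply (2.1) to $y_k=1-2^{-k}$. By induction, $x_k\le-y_k$: the choice $x_{k+1}=y_{k+1}+2$ would give a total length of at least $2y_k+y_{k+1}+2=5y_{k+1}$. Following $y_k$ by some $y>1$ then gives $2y_k+y+2\le\tau y$. Letting $k\to\infty$ and $y\downarrow1$ yields $5\le\tau$, a contradiction.

### 4.2 Polyhedral mappings

The mapping $F$ is *polyhedral* if $A$ is a finite union of convex polyhedra. For $E\subset X\times Y$, let
$$E'=\big\{(x,y)\in E:\ d\big(x,\{u:(u,v)\in E\}\big)\to0\text{ as }v\to y\big\}$$
be the set of points at which the mapping with graph $E$ is open. This operation is local, is monotone in $E$, and commutes with positive scalings. Put $A^{(0)}=A$ and $A^{(j+1)}=(A^{(j)})'$.

**Lemma 4.6.** *If $F$ has a potential at $(\bar x,\bar y)$, then it has one, $f$, such that $f(x,y)\ge\|x-\bar x\|$ everywhere and (P3) holds on $X\times B(\bar y,r)$ for some $r>0$.*

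*Proof.* Let $\Psi$ be a $\tau$-potential, and set
$$f(x,y)=\inf_{u\in X}\{\|x-u\|+3\Psi(u,y)+2\|u-\bar x\|\}.$$
Then $f$ satisfies (P1), the stated lower bound, and (P2) with $3\tau$.

If $u$ attains the infimum within $\sigma$, then $\|u-\bar x\|\le3\tau\|y-\bar y\|+\sigma$, whatever $x$ is. So, for $y$ near $\bar y$ and small $\sigma$, there is $u'\in F^{-1}(y)$ with $\|u-u'\|+\Psi(u',y)\le\Psi(u,y)+\sigma$. It follows that
$$\|x-u'\|+f(u',y)\le\|x-u'\|+3\Psi(u',y)+2\|u'-\bar x\|\le f(x,y)+4\sigma.\qquad\square$$

**Lemma 4.7.** *Let $A$ be a cone containing $(0,0)$, and let $Y\ne\{0\}$. Suppose that for every $y\ne0$ there is $x\in F^{-1}(y)$ such that $F$ has a potential at $(x,y)$. Then $F$ has a global potential at $(0,0)$.*

*Proof.* By Lemma 4.6 and compactness, finitely many balls $B(y_i,r_i/2)$ with $\|y_i\|=1$ and $r_i\le1$ cover the unit sphere of $Y$ and have the following property. For a common $\tau$, there are $\tau$-potentials $f_i$ at points $(x_i,y_i)$ that satisfy (P3) on $X\times B(y_i,r_i)$, with $f_i(x,y)\ge\|x-x_i\|$.

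Put $r=\min r_i$ and $R=\max\|x_i\|$. Choose $\Lambda$ with $(\Lambda/2-R/r)\,r/2\ge R+\tau+1$. For $t>0$, define
$$g_{i,t}(x,y)=tf_i(x/t,y/t)+\Lambda\big(\|y-ty_i\|-tr_i/2\big)^+,\qquad\Psi=\inf_{i,t}g_{i,t}.$$
Then $\Psi\ge0$ satisfies (P2) with $\tau+\Lambda$.

Suppose that $e:=\|y-ty_i\|\ge tr_i$. Then $t\le e/r$ and $\|y\|\le2e/r$, so

$$g_{i,t}(x,y)\ge\|x\|-tR+\Lambda e/2\ge\|x\|+(R+\tau+1)\|y\|.\tag{4.4}$$

If $y\ne0$, the choice $t=\|y\|$ with a suitable $i$ gives $\Psi(x,y)\le\|x\|+(R+\tau)\|y\|$. By (4.4), the infimum may be restricted to pairs $(i,t)$ with $y/t\in B(y_i,r_i)$. For each such pair, $g_{i,t}$ satisfies (P3) at $(x,y)$, because $A$ is a cone. Since $\Psi\le g_{i,t}$, the function $\Psi$ satisfies (P3) there too.

If $y=0$, then (4.4) applies to every pair, and letting $t\downarrow0$ gives $\Psi(x,0)=\|x\|$. This proves (P1), and also (P3) with $u=0$. □

**Theorem 4.8.** *Let $F$ be polyhedral, $k=\dim Y$ and $\bar a\in A$. Then $F$ has a potential at $\bar a$ if and only if $\bar a\in A^{(k)}$. If $A$ is a cone and $\bar a=(0,0)$, these conditions are also equivalent to $\operatorname{rad}\mathbf F>0$.*

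*Proof.* • For necessity, let $\Pi\subset A$ be the set of points at which $F$ has a potential. It suffices to show that $\Pi'=\Pi$, since then $\Pi\subset A^{(j)}$ for every $j$.

Let $(\bar x,\bar y)\in\Pi$, and take a $\tau$-potential $f$ as in Lemma 4.6. For $y_0\in B(\bar y,r)$, let $x_0$ minimize the coercive function $f(\cdot,y_0)$. Then
$$\|x_0-\bar x\|\le f(x_0,y_0)\le f(\bar x,y_0)\le\tau\|y_0-\bar y\|,$$
and $y_0\in F(x_0)$ by Lemma 3.1. The function $f(x,y)+\tau\|y-y_0\|-f(x_0,y_0)$ is nonnegative and is a $2\tau$-potential at $(x_0,y_0)$. Thus $(x_0,y_0)\in\Pi$, and so $(\bar x,\bar y)\in\Pi'$.

• For sufficiency we use induction on $k$. Both conditions are local. After translating $\bar a$ to the origin and replacing the pieces through it by their tangent cones, we may assume that $A$ is a finite union of convex polyhedral cones. We show that $F$ then has a global potential. If $k=0$, take $\Psi=\|x\|$.

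Let $k\ge1$ and $y_0\ne0$. The set $A^{(k-1)}$ is invariant under positive scalings, and $(0,0)\in(A^{(k-1)})'$. Hence some $a_0=(x_0,y_0)$ lies in $A^{(k-1)}$. Near $a_0$ we have $A=a_0+C$, where $C$ is the union of the tangent cones of the pieces containing $a_0$. Each of these cones contains $\pm a_0$, so $C+\mathbb Ra_0=C$.

Write $Y=Y_0\oplus\mathbb Ry_0$ and $C_0=C\cap(X\times Y_0)$. The isomorphism
$$(x,v,s)\mapsto(x+sx_0,\ v+sy_0)$$
maps $C_0\times\mathbb R$ onto $C$, and its second component is an isomorphism of $Y_0\times\mathbb R$ onto $Y$. It follows by induction on $j$ that $C^{(j)}=C_0^{(j)}+\mathbb Ra_0$, where $C_0^{(j)}$ is computed in $X\times Y_0$. Thus $(0,0)\in C_0^{(k-1)}$.

By the induction hypothesis, the mapping with graph $C_0$ has a potential $\Psi_0$ at the origin. Then $(x,v+sy_0)\mapsto\Psi_0(x-sx_0,v)$ is a potential at the origin for the mapping with graph $C$. So $F$ has a potential at $a_0$, and Lemma 4.7 completes the induction.

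For a cone we have obtained a global potential, so the last assertion follows from Theorem 4.3. □

For rational data the test is effective, since each $A^{(j+1)}$ is obtained from $A^{(j)}$ by eliminating quantifiers from linear inequalities.

**Corollary 4.9.** *Let $f:\mathbb R^k\to\mathbb R^k$ be continuous and piecewise affine, with finite fibres and nonzero Brouwer index at $\bar x$. Then $f$ has a potential at $(\bar x,f(\bar x))$. Hence there is $\ell>0$ such that $f+G$ is semiregular at this point whenever $G$ is closed-valued and Lipschitz-like at $(\bar x,0)\in\operatorname{gph}G$ with modulus $\ell$.*

*Proof.* Let $E$ consist of the points $(x,f(x))$ at which the index is nonzero. Take a small ball $U$ around such an $x$. For $y$ near $f(x)$, the degree $\deg(f,U,y)$ is nonzero and equals the sum of the indices of the preimages of $y$ in $U$. One of these indices is therefore nonzero. Thus $E'=E$, and so $E\subset A^{(k)}$. Apply Theorem 4.8 and Corollary 3.3. □

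The values of $G$ need not be convex or acyclic, since the degree is used only for $f$.

**Example 4.10.** On $\mathbb R^2$, let
$$f_c(x_1,x_2)=\big(x_1,\ x_2-c\operatorname{med}(-|x_1|,x_2,|x_1|)\big).$$
Each $f_c$ vanishes only at the origin, and homotopy in $c$ shows that its index there is $1$.

(i) The map $f_2$ has finite fibres, so it has a potential at the origin. However, no mapping $F_0$ with $\operatorname{gph}F_0\subset\operatorname{gph}f_2$ is metrically regular there. Otherwise, for small $s>0$, the function
$$\phi(t)=d\big((s,t-2s),F_0^{-1}(s,t)\big)$$
would be finite and continuous on $[-2s,2s]$. The branches in Example 4.5, scaled by $s$, give $\phi=0$ for $t<-s$ and $\phi(t)\in\{0,2(s-t),4s\}$ for $-s\le t<s$. Continuity forces $\phi=0$ up to $t=s$. But $\phi=4s$ for $t>s$, a contradiction.

(ii) The map $f_1$ is onto and satisfies $\|x\|_\infty\le2\|f_1(x)\|_\infty$, so it is semiregular at the origin. It is open at no preimage of $(s,0)$ with $s>0$, because the only preimage of $(s,\pm\varepsilon)$ is $(s,\pm(s+\varepsilon))$. Hence the origin is not in $A^{(2)}$, and $f_1$ has no potential there.

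Thus having a potential lies strictly between containing a metrically regular submapping and being semiregular.

## 5 Conclusions

The semiregularity obtained in [5, 16] is a consequence of a stronger property, which composites inherit from their components without composition stability. For closed mappings in finite dimensions, the global form of this property is necessary and sufficient for the stability of the superposition operator on $L^1(0,\infty)$ under small Lipschitz set-valued perturbations, with an exact constant. For polyhedral mappings, the property can be tested in finitely many steps.

Lemma 4.1 uses compactness, and we do not know whether Theorem 4.3 holds for infinite-dimensional $X$ and $Y$. We also do not know whether single-valued perturbations give the same radius.
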